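# Bootstrap Model Selection at the Full Sample Size

Claude

*Autonomous unpublished manuscript*

Resampling methods for model selection are usually made consistent by comparing the candidates at a smaller sample size, or a higher noise level, than that of the data. This succeeds when the ranking of the candidates survives the change. We show that a fixed number of fitting procedures, assumed only to be measurable, can be compared at the actual sample size. For regression with normal errors of known variance we obtain two results, both with tuning constants that increase slowly enough. First, suppose that with probability tending to 1 the total squared error of one procedure is smaller than those of the others by a fixed factor and by a diverging amount. Then a bootstrap rule selects that procedure consistently. Second, suppose that the total squared errors are at most $r_n^2$ with probability tending to 1, where $r_n$ is unknown and may diverge arbitrarily slowly. Then their realized differences can be estimated with error $o_p(r_n^2)$. Counterexamples show that the factor cannot be allowed to tend to 1 and that the bound cannot be weakened to $O_p(r_n^2)$. The first result is extended to iid observations when the true and fitted densities are bounded above and below.

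KEY WORDS: Consistency; Cross-validation; Loss estimation; Partial resampling; Stein's identity.

## 1. INTRODUCTION

Several procedures have been fitted to the same $n$ observations, and we wish to know which fit is closest to the truth. For least squares fits of fixed dimension, Shao (1996) traced the inconsistency of bootstrap selection to the lack of a consistent estimator of the difference $D_n$ between two prediction errors. His remedy was to estimate $D_m$ with $m/n\to0$, by drawing $m$ pairs or by inflating the residuals. In his models $D_m$ and $D_n$ have the same minimizer. A modern procedure may contain a subset search, a threshold, or a nonconvex optimization, and then they need not.

Existing methods deal with this difficulty in one of two ways.

1. *They change the target.* Cross-validation with a large validation set (Shao 1993; Yang 2007) ranks the procedures at the training size. Sample cloning (Nemirovski 2000) and the coupled bootstrap (Tian 2020; Oliveira, Lei, and Tibshirani 2021) assess them under inflated noise. The last paper also analyzes the related methods of Breiman (1992), Ye (1998), and Efron (2004).
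2. *They restrict the procedures.* Guarantees at the full sample size are known for linear and affine fits (Li 1987; Leung and Barron 2006; Bellec 2018), for weakly differentiable or Lipschitz fits (Stein 1981; Bellec and Zhang 2021), and for stable algorithms (Bayle, Bayle, Janson, and Mackey 2020). Baraud, Giraud, and Huet (2014) allow arbitrary fits, but their bound involves approximation of the fits by prescribed linear spaces.

Luo and Barber (2024) proved that, without assumptions on the data distribution, tests that treat algorithms as black boxes have little power to compare their risks at size $n$ unless many times $n$ observations are available.

Our main finding is that an assumption on the sampling model can replace all smoothness and stability assumptions on the procedures. If only a small part of the residuals is renewed, the new data set behaves enough like a real sample of size $n$ that very likely events remain very likely. A suitable combination of the fits to such data sets is stable, even when the procedures are not. A stable statistic can then be validated on the data that produced it.

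Section 2 treats normal regression. Theorem 1 gives consistent selection, with an error bound and a number of refits that do not depend on $n$. Theorem 2 and Corollary 2 give a consistent estimator of the realized loss difference. Theorem 3 shows that two natural relaxations of their conditions defeat every method. Section 3 treats iid observations. Proofs are in the Appendix.

## 2. REGRESSION WITH NORMAL ERRORS

Let $y\sim N(\mu,\sigma^2I_n)$, where $\mu\in\mathbb R^n$ is arbitrary and $\sigma$ is known. We take $\sigma=1$. A *procedure* is a Borel map $\hat\mu_\alpha:\mathbb R^n\to\mathbb R^n$, with $\alpha$ in a fixed finite set $\mathcal A$. It may use any number of fixed explanatory variables. We only need to be able to evaluate it. In limit statements, $\mu$ and the procedures may change freely with $n$.

### 2.1 The Optimal Procedure

Let $\ell_\alpha(z)=\|\hat\mu_\alpha(z)-\mu\|^2$ and $\ell_\alpha=\ell_\alpha(y)$. The average conditional prediction error is $1+\ell_\alpha/n$. We say that procedure 1 is $(c,\lambda,\eta)$*-better* than procedure 2 if

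$$P\{\ell_2\ge(1+c)\ell_1+\lambda\}\ge1-\eta. \tag{1}$$

The losses need not have moments, concentrate, or have a deterministic order of magnitude.

The ranking in (1) can be special to the given noise level. Let $s=\lceil\log n\rceil$. Suppose that the first $s$ components of $\mu$ equal $(2\log n)^{1/2}+(\log n)^{1/4}$ and the others vanish. Let procedure 1 be hard thresholding at $(2\log n)^{1/2}$, and let procedure 2 be least squares on the first $2s$ coordinates. Then $\ell_1/s\to1$ and $\ell_2/s\to2$ in probability.

Now multiply the variance by any constant larger than 1. If the threshold is kept, procedure 1 admits polynomially many null coordinates. If it is rescaled, procedure 1 misses all the signals. In both cases the ranking is reversed.

### 2.2 Partial Resampling

A *resample* of $z$ with center $a$ and step $\varepsilon\in(0,1)$ is

$$z^*=a+\rho(z-a)+\sqrt{1-\rho^2}\,e,\qquad \rho=1-\varepsilon,\quad e\sim N(0,I_n). \tag{2}$$

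From $y$ and a resample $y^*$ we form two validation responses,

$$U=(y^*-\rho y)/\varepsilon,\qquad U^*=(y-\rho y^*)/\varepsilon. \tag{3}$$

If the center were $\mu$, then $y^*$ would have the law of $y$. Also, $U$ would be independent of $y$, $U^*$ would be independent of $y^*$, and both would have mean $\mu$.

An estimated center can be tolerated when $\varepsilon\|a-\mu\|^2$ is bounded. A similar principle underlies sample amplification (Axelrod, Garg, Sharan, and Valiant 2020). With so small a step, however, the noise in (3) is at least of the order of the error that we wish to measure. The way out is that the noises in $U$ and $U^*$ nearly cancel along any data-dependent direction that changes little from $y$ to $y^*$. The next two sections construct such directions. Stabilizing a procedure by resampling goes back to Breiman (1996).

### 2.3 The Bootstrap Selection Rule

For two procedures and a data vector $z$, define

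$$d(z)=\|\hat\mu_1(z)-\hat\mu_2(z)\|,\qquad a(z)=\frac{\hat\mu_1(z)+\hat\mu_2(z)}2,$$

$$\psi_z(\theta)=\frac{\langle\hat\mu_1(z)-\hat\mu_2(z),\,\theta-a(z)\rangle}{d(z)^2}, \tag{4}$$

with $\psi_z=0$ if $d(z)=0$. Otherwise $\psi_z$ is affine, its gradient has norm $1/d(z)$, and $\psi_z(\mu)=\{\ell_2(z)-\ell_1(z)\}/\{2d(z)^2\}$.

A *family* $F$ is a finite list of data vectors. Let $\psi_F$ be a convex combination of the $\psi_z$, $z\in F$, whose gradient $v(F)$ is shortest. Break ties by taking the weight vector of least norm. Put $d(F)=\min_{z\in F}d(z)$.

Fix an integer $K\ge2$. Call $F$ *settled* if $\|v(F)\|d(F)\le1/K$, and *open* otherwise. An open family has *level* $j(F)=\lfloor-\log_2\|v(F)\|\rfloor$. A resample of $z$ *at level* $j$ has center $a(z)$ and step $\varepsilon_j=4^{-\max(j,1)}$.

Families are grown recursively from $F_0(z)=\{z\}$. If $F_k(z)$ is settled, put $F_{k+1}(z)=F_k(z)$. Otherwise draw $i$ uniformly from $\{0,\dots,R\}$, where $R=\lceil\log_2K\rceil$. Then draw a resample $z^*$ of $z$ at level $j(F_k(z))+i$, and put

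$$F_{k+1}(z)=F_k(z)\cup F_k(z^*),$$

where the second family is generated with fresh random numbers.

The selection rule is as follows.

1. Draw $k$ uniformly from $\{0,\dots,K-1\}$ and generate $F=F_k(y)$.
2. If $F$ is settled, let $T=\psi_F(a(z_0))$, where $z_0$ minimizes $d$ over $F$.
3. If $F$ is open, draw a resample $y^*$ of $y$ at level $j(F)$, generate $F^*=F_k(y^*)$, and let $T=\psi_F(U)+\psi_{F^*}(U^*)$.
4. Prefer procedure 1 if $T>0$, and procedure 2 otherwise.

Each procedure is evaluated at most $2^K$ times. Interchanging the procedures changes the sign of $T$.

**Theorem 1.** *For each $c\in(0,1]$ there is a constant $C$, depending only on $c$, with the following property. For every $n$, $\mu$, $\lambda>0$, $K\ge2$, and every pair of procedures satisfying (1),*

$$P\{T\le0\}\le C(K^{-1/10}+\lambda^{-1/2})+e^{CK^2}\eta^{1/16}. \tag{5}$$

With more than two procedures, compare every pair and let $\hat\alpha$ be a procedure with the most wins.

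**Corollary 1.** *Suppose that every member of a nonempty set $\mathcal A_0\subset\mathcal A$ is $(c,\lambda_n,\eta_n)$-better than every procedure outside it, where $c>0$ is fixed, $\lambda_n\to\infty$, and $\eta_n\to0$. If $K_n\to\infty$ and $K_n^2=o(\log(1/\eta_n))$, then $P\{\hat\alpha\in\mathcal A_0\}\to1$.*

Indeed, with probability tending to 1, each member of $\mathcal A_0$ has at least $|\mathcal A|-|\mathcal A_0|$ wins and each other procedure has fewer.

### 2.4 Estimating the Loss Difference

Condition (1) requires the same procedure to win on nearly all samples. We now allow the winner to depend on the sample. Since

$$\ell_2-\ell_1=2\langle\hat\mu_1(y)-\hat\mu_2(y),\,\mu-a(y)\rangle,$$

the task is to estimate $\mu$ in a direction chosen by the data.

More generally, let $a(\cdot)$ be any Borel pilot estimator, and let $u(\cdot)$ be any Borel map into the unit ball. Fix a radius $r>1$ and integers $K,H\ge2$. All resamples in the following construction have step $\varepsilon=r^{-2}$.

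1. *A stable center.* Draw $k$ uniformly from $\{0,\dots,K-1\}$, once. Let $G_0(z)=\{z\}$ and $G_{t+1}(z)=G_t(z)\cup G_t(z^*)$, where $z^*$ has center $a(z)$. Let $\xi(z)$ be the center of the smallest ball containing the values of $a$ on $G_k(z)$. Every evaluation of $\xi$ uses fresh resamples.

2. *The persistent directions.* A *chain* starts at $y_0=y$, and $y_{l+1}$ is a resample of $y_l$ with center $\xi_l=\xi(y_l)$. Draw $i$ uniformly from $\{1,\dots,H\}$, once. With $N=(2H)^i$ and $\gamma=H^{-1/6}$, put
$$B_l=\frac1N\sum_{t=l}^{l+N-1}u(y_t)u(y_t)^{\mathsf T},\qquad \Pi_l=B_l(B_l+\gamma I)^{-1}.$$

3. *The correction.* Run two conditionally independent chains. Take $\xi=\xi_0$ and $\Pi=\Pi_0$ from the first, and $y^*=y_1$ and $\Pi^*=\Pi_1$ from the second. Set
$$\tilde\mu=\xi+\tfrac12\{\Pi(U-\xi)+\Pi^*(U^*-\xi)\}. \tag{6}$$

**Theorem 2.** *Suppose that $r=r_n\to\infty$ is deterministic and $P\{\|a(y)-\mu\|\le r_n\}\to1$. Then, for an absolute constant $C$,*

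$$\limsup_{K\to\infty}\ \limsup_{n\to\infty}\ E\min\left\{1,\frac{\langle u(y),\tilde\mu-\mu\rangle^2}{r_n^2}\right\}\le CH^{-1/12}.$$

Thus accuracy $r_n$ in norm can be converted into accuracy of smaller order in a selected direction, whatever the rule that selects it.

For comparing two procedures the radius need not be known. Let $a$ be the midpoint in (4), and let $u=(\hat\mu_1-\hat\mu_2)/d$, with $0/0=0$. Let $\hat r$ be the least power of 2 that is at least $\max\{2,d(y)\log H\}$. Compute (6) with $r=\hat r$ held fixed in all resamples. Let $\hat D$ be $2d(y)$ times the truncation of $\langle u(y),\tilde\mu-a(y)\rangle$ to $[-\hat r,\hat r]$.

**Corollary 2.** *Suppose that $P\{\max(\ell_1,\ell_2)\le r_n^2\}\to1$ for some deterministic $r_n\to\infty$. Then, for every $t>0$,*

$$\lim_{H\to\infty}\ \limsup_{K\to\infty}\ \limsup_{n\to\infty}\ P\{|\hat D-(\ell_2-\ell_1)|>tr_n^2\}=0.$$

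A diagonal argument gives $H_n,K_n\to\infty$ for which $\hat D=\ell_2-\ell_1+o_p(r_n^2)$. If the difference has exact order $r_n^2$ in probability, then $\hat D/(\ell_2-\ell_1)\to1$ in probability. This is the ratio consistency that Shao (1996) found lacking for correct models of fixed dimension, obtained here for realized losses that diverge.

If the bound holds for all $\alpha\in\mathcal A$, choose the procedure whose largest estimated excess over a competitor is smallest. Its loss is $\min_\alpha\ell_\alpha+o_p(r_n^2)$. The benchmark here is the best fit on the observed sample.

### 2.5 Discussion of the Conditions

**Theorem 3.** *(a) For every $\eta\in(0,1/2)$ there is a $c>0$ with the following property. For every $\lambda>0$ there are an $n$, two procedures, and sets $\Theta_1,\Theta_2$ such that procedure $\alpha$ is $(c,\lambda,\eta)$-better than the other for all $\mu\in\Theta_\alpha$, but every selection rule errs with probability at least $1/2-\eta$ for some $\mu\in\Theta_1\cup\Theta_2$.*

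*(b) There are $r_n\to\infty$, sets $\Theta_n$, and pairs of procedures with $\sup_{\Theta_n}E\max(\ell_1,\ell_2)\le2r_n^2$, such that every estimator $\hat D$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\Theta_n}P\{|\hat D-(\ell_2-\ell_1)|\ge r_n^2\}\ge0.1.$$

Adding coordinates on which $\mu$ and both fits vanish turns (a) into a counterexample for any sequence $c_n\to0$. So a fixed $c$ in Corollary 1 cannot be replaced by such a sequence, for any rule. By (b), the bound in Corollary 2 cannot be replaced by a bound in expectation.

The requirement $\lambda_n\to\infty$ is needed because two means at a bounded distance cannot be distinguished consistently. Some knowledge of $\sigma$ is also needed. The law $N(0,2I_n)$ arises from $\mu=0$, $\sigma^2=2$, and also from $\mu\sim N(0,I_n)$, $\sigma^2=1$. The fits $0$ and $y/2$ are ranked in opposite orders in these two cases.

## 3. GENERAL IID OBSERVATIONS

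Let $y=(X_1,\dots,X_n)$ be an iid sample from a density $\mu$ with respect to a known probability measure $\nu$. Each procedure returns a density, jointly measurable in the sample and the argument. Assume that

$$\tau^{-1}\le\mu\le\tau,\qquad\tau^{-1}\le\hat\mu_\alpha\le\tau \tag{7}$$

for a constant $\tau$. Use the inner product $\langle f,g\rangle=n\int fg\,d\nu$ in the definitions of Sections 2.1 and 2.3. This setting includes binary regression with a known covariate distribution and with true and fitted probabilities bounded away from 0 and 1. There $\ell_\alpha/(4n)$ is the excess squared prediction error.

A resample with center $a$ and step $\varepsilon$ is now obtained as follows. Put each index in a set $I$ independently with probability $\varepsilon$, and replace the observations indexed by $I$ by independent draws from $a$. About $\varepsilon n$ observations are drawn, but the procedures always receive $n$.

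The rule of Section 2.3 is unchanged except in step 3. There we draw $N=\lceil\log K\rceil$ independent resamples $(I_l,y_l^*)$ at level $j=j(F)$, generate $F_l^*=F_k(y_l^*)$, and put $T=N^{-1}\sum_lT_l$, where

$$T_l=\psi_{F_l^*}(0)+\varepsilon_j^{-1}\sum_{i\in I_l}v(F_l^*)(X_i).$$

**Theorem 4.** *Assume (7) and the condition on $\mathcal A_0$ in Corollary 1. Then*
$$\lim_{K\to\infty}\ \limsup_{n\to\infty}P\{\hat\alpha\notin\mathcal A_0\}=0.$$

Condition (7) cannot simply be omitted. On the vector space $\mathbb F_q^{n+1}$, let one procedure return the uniform law and the other the uniform law on the span of the data. As $q\to\infty$, the first is better when the truth is uniform, and the second is better when the truth is uniform on a hyperplane through 0. If that hyperplane is chosen at random, the two sample laws agree given linear independence, an event whose probability tends to 1.

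## 4. CONCLUSIONS

In normal regression with known variance, and in iid sampling under (7), arbitrary fitting procedures whose losses differ by a fixed factor and a diverging amount can be ranked consistently at the sample size at which they are used. In the normal case their realized loss differences can also be estimated, under the bound of Corollary 2.

These results establish what is possible. The constants are large, and the number of refits grows exponentially in the tuning constants. The permitted growth of those constants depends on how quickly the failure probabilities vanish. Practical versions, growing candidate lists, unknown error laws, and time series are not treated here.

## APPENDIX: PROOFS

A resample with center $\mu$ is called *ideal* and is denoted by $y'$. Write $Z=y-\mu$ and $Z'=y'-\mu$. The pair $(y,y')$ is exchangeable. For a randomized statistic $w$ of $y$, let $w'$ be the same statistic of $y'$, computed with independent random numbers. Matrices carry the Frobenius norm.

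### Three Lemmas

**Lemma 1.** *Let $P^*$ and $P'$ be the laws of resamples of $z$ with centers $a$ and $\mu$, where $\varepsilon\|a-\mu\|^2\le s^2$. For $0\le\phi\le1$ and $q>1$,*
$$P^*\phi\le e^{qs^2/2}(P'\phi)^{1-1/q},$$
*and the same holds with $P^*$ and $P'$ interchanged.*

*Proof.* The squared standardized distance between the means is $\varepsilon\|a-\mu\|^2/(1+\rho)\le s^2$. Either likelihood ratio therefore has $L^q$ norm at most $e^{(q-1)s^2/2}$. Apply Hölder's inequality. ∎

We refer to the case $q=2$ as *transfer*. By Jensen's inequality it remains valid after averaging over $z$, the center, and the step.

**Lemma 2** (Rota 1962). *Let $P_j$ be the ideal kernel with step $\varepsilon_j$. If $p>1$, $1/p+1/q=1$, and $\phi\ge0$, then $\|\sup_jP_j\phi\|_p\le q\|\phi\|_p$ under the law of $y$.*

*Proof.* Let $Y_t$ be the stationary reversible Markov process whose transition over time $t$ is the ideal resample with $\rho=e^{-t}$. Then $M_t=E\{\phi(Y_0)\mid Y_s,\ s\ge t\}$ is a reverse martingale. When $e^{-2t}=1-\varepsilon_j$, we have $P_j\phi(Y_0)=E(M_t\mid Y_0)$. Apply Doob's inequality. ∎

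The next lemma is a two-point analog of the second-order Stein formula (Bellec and Zhang 2021).

**Lemma 3.** *Let $w$ be a square-integrable randomized statistic with values in $\mathbb R^n$. Put $\Delta=E\|w-w'\|^2$ and $S=\langle w,Z'-\rho Z\rangle+\langle w',Z-\rho Z'\rangle$. Then*
$$E(S/\varepsilon)^2\le6\Delta/\varepsilon+4E\|w\|^2.$$

*Proof.* Put $s=1-\rho^2\le2\varepsilon$. Each term of $S$ has second moment $sE\|w\|^2$. In the cross moment we may replace $w$ by $g(Z)=E(w\mid Z)$, and $w'$ by $g(Z')$. The joint density $\varphi$ of $(Z,Z')$ satisfies

$$(z'-\rho z)_i(z-\rho z')_j\,\varphi=s^2\,\partial_{z'_i}\partial_{z_j}\varphi-s\rho\,\delta_{ij}\varphi .$$

Let $g_t$ be the Hermite component of $g$ of degree $t$. For polynomial $g$, integration by parts shows that the cross moment equals

$$s^2E\operatorname{tr}\{\nabla g(Z)\nabla g(Z')\}-s\rho E\langle g(Z),g(Z')\rangle,$$

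and the first term is at most $s^2\sum_tt\rho^{t-1}E\|g_t\|^2$. The resulting bound extends to all $g\in L^2$ by approximation.

Now $\varepsilon t\rho^{t-1}\le1-\rho^t$, and

$$E\langle g(Z),g(Z')\rangle=E\|w\|^2-\Delta/2,\qquad\sum_t(1-\rho^t)E\|g_t\|^2\le\Delta/2. \tag{A.1}$$

Hence $ES^2\le2s\varepsilon E\|w\|^2+s\rho\Delta+s^2\Delta/\varepsilon$, which gives the result. ∎

### Proof of Theorem 1

Put $b=16/c$. By enlarging $C$ we may assume $K>b^2$ and $\lambda\ge4b^2$. Call $z$ *good* if $\ell_2(z)\ge(1+c)\ell_1(z)+\lambda$, and call a family good if all its members are.

For good $z$ we have $\ell_2(z)-\ell_1(z)\ge c\ell_2(z)/2$, and so $c\ell_2(z)^{1/2}/4\le d(z)\le2\ell_2(z)^{1/2}$. It follows that

$$\psi_z(\mu)\ge1/b,\qquad\|a(z)-\mu\|\le b\,d(z),\qquad d(z)\ge\sqrt\lambda/b. \tag{A.2}$$

A good family therefore has $\psi_F(\mu)\ge1/b$ and $\|v(F)\|\le b/\sqrt\lambda\le1/2$. If it is also open, $z\in F$, and $j\ge j(F)$, then $\varepsilon_j\le4\|v(F)\|^2\le4/d(z)^2$. So Lemma 1 applies to resamples of $z$ at level $j$, with $s^2=4b^2$.

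*Step 1: The families are good.* Let $\pi_k(z)$ be the probability that $F_k(z)$ is not good, and let $\eta_k=E\pi_k(y)$. Take $p=1+1/K$ and $q=K+1$. By Lemma 1,

$$\pi_{k+1}\le\pi_k+e^{2qb^2}\big(\sup_jP_j\pi_k\big)^{1/p}.$$

Since $\|\pi_k\|_p\le\eta_k^{1/p}$, Lemma 2 gives $\eta_{k+1}\le A\eta_k^{1/p^2}$, where $A=1+qe^{2qb^2}$. Because $p^{2K}<8$, induction yields, for $k<K$,

$$\max\{\eta_k,\ E\sup_jP_j\pi_k(y)\}\le\bar\eta:=A^K\eta^{1/8}\le e^{CK^2}\eta^{1/8}. \tag{A.3}$$

*Step 2: Most enlargements change little.* Say that $F'$ *disturbs* an open family $F$ if $G=F\cup F'$ is settled, or $j(G)\ne j(F)$, or $\|v(G)\|^2<(1-K^{-1/2})\|v(F)\|^2$.

While $F_k(y)$ is open, $\|v(F_k(y))\|$ is nonincreasing in $k$ and lies between $1/\{Kd(y)\}$ and $1/d(y)$. Hence at most $1+R+2\sqrt K\log K$ of the successive enlargements are disturbances. At a uniformly chosen $k$, a disturbance has probability at most $CK^{-1/2}\log K$.

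Let $Q_j$ be the law under which $k$ is uniform, $y'$ is ideal with step $\varepsilon_j$, $F=F_k(y)$, and $F'=F_k(y')$. It is invariant under interchange of $(y,F)$ and $(y',F')$. Transfer the preceding bound, and sum over the $R+1$ equally likely values of $i$. This gives

$$\beta:=\sum_jQ_j\{F\text{ good and open},\ j-R\le j(F)\le j,\ F'\text{ disturbs }F\}\le CK^{-1/5}. \tag{A.4}$$

*Step 3: The gradient is stable.* Let $E_j$ be the event that $F$ is good, open, and of level $j$. It is empty unless $j\ge1$. The law of $F$ is the same under every $Q_j$, so $\sum_jQ_j(E_j)\le1$. Define $E_j'$ in the same way for $F'$. Let $W_j$ be the event that $E_j$ and $E_j'$ hold and neither family disturbs the other.

Suppose that $E_j$ holds, $F'$ is good, and $F'$ does not disturb $F$. Then $G=F\cup F'$ is open and has level $j$. Hence $F'$ is open, and

$$\|v(G)\|\le\|v(F')\|\le1/d(G)<K\|v(G)\|.$$

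So $j-R\le j(F')\le j$. If in addition $F$ does not disturb $F'$, then $j(F')=j$ and $W_j$ holds. By (A.3), (A.4), and symmetry,

$$\sum_jQ_j(E_j\setminus W_j)=\sum_jQ_j(E_j'\setminus W_j)\le2\beta+\bar\eta. \tag{A.5}$$

Put $w_j=v(F)1_{E_j}$ and $\Delta_j=E_{Q_j}\|w_j-w_j'\|^2$. Note that $\|w_j\|^2\le\varepsilon_j$. Since $v(G)$ is the shortest vector in a convex set containing $v(F)$,

$$\|v(F)-v(G)\|^2\le\|v(F)\|^2-\|v(G)\|^2,$$

and likewise for $F'$. Thus $\|w_j-w_j'\|^2\le4K^{-1/2}\varepsilon_j$ on $W_j$. With $\delta=K^{-1/5}+\bar\eta+1/\lambda$, we obtain

$$\sum_j\frac{\Delta_j}{\varepsilon_j}\le4K^{-1/2}+8(2\beta+\bar\eta)\le C\delta,\qquad\sum_jE\|w_j\|^2\le\frac{b^2}\lambda. \tag{A.6}$$

*Step 4: Validation.* Let $S_j$ be the statistic of Lemma 3 for $w_j$. On $W_j$, the value of $T$ computed from $(y',F')$ is

$$\psi_F(\mu)+\psi_{F'}(\mu)+S_j/\varepsilon_j\ge2/b+S_j/\varepsilon_j.$$

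Apply Lemma 3 conditionally on $k$. Chebyshev's inequality, (A.5), and (A.6) give $\sum_jQ_j(E_j,\,T\le0)\le C\delta$. By transfer, the actual rule satisfies

$$P\{F\text{ good and open},\ T\le0\}\le C\sqrt\delta.$$

If $F$ is good and settled, (A.2) gives $T\ge1/b-b\|v(F)\|d(F)\ge1/b-b/K>0$. Finally, $F$ fails to be good with probability at most $\bar\eta$. This proves (5). ∎

### Proof of Theorem 2

Fix $H$. The symbols $o$ and $o_p$ refer to the limit $n\to\infty$ followed by $K\to\infty$. Lemma 3 is applied conditionally on $k$ and $i$.

*Step 1: The center is stable.* Now call $z$ good if $\|a(z)-\mu\|\le r$. By transfer with $s=1$, the probability $\eta_t$ that $G_t(y)$ is not good satisfies $\eta_{t+1}\le\eta_t+e\sqrt{\eta_t}$. Hence $\eta_K\to0$ as $n\to\infty$.

Let $\xi(G)$ and $R(G)$ be the center and radius of the smallest ball containing the values of $a$ on $G$. The center is a convex combination of the values on the boundary of that ball. Consequently a good family has $R(G)\le r$ and $\|\xi(G)-\mu\|\le r$, and

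$$\|\xi(G)-\xi(\tilde G)\|^2\le R(\tilde G)^2-R(G)^2\qquad(G\subset\tilde G).$$

The increments of $\min\{R(G_t(y))^2,r^2\}$ sum to at most $r^2$. Since $k$ is uniform,

$$\xi(G_k(y))-\xi(G_k(y)\cup G_k(y^*))=o_p(r).$$

By transfer this also holds with $y'$ in place of $y^*$. By symmetry, $\xi(y)-\xi(y')=o_p(r)$.

Let $x=\mu-\xi(y)$ if this vector has norm at most $r$, and let $x=0$ otherwise. Then $x=\mu-\xi(y)$ with probability $1-o(1)$, and

$$E\|x-x'\|^2=o(r^2). \tag{A.7}$$

*Step 2: The chain is nearly stationary.* When $x=\mu-\xi(y)$, the likelihood ratio of $y_1$ with respect to $y'$ is the first of

$$\Lambda=\exp\frac{-\langle x,Z'-\rho Z\rangle-\varepsilon\|x\|^2/2}{1+\rho},\qquad\tilde\Lambda=\exp\frac{\langle x',Z-\rho Z'\rangle-\varepsilon\|x'\|^2/2}{1+\rho}.$$

Lemma 3 with $w=x$, together with (A.7), gives $ES^2=o(1)$. Hence $\log\Lambda-\log\tilde\Lambda=o_p(1)$. Both variables have second moment at most $e$, so $E|\Lambda-\tilde\Lambda|=o(1)$.

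But $E(\tilde\Lambda\mid k,y')=1$. Thus the laws of $(k,y_1)$ and $(k,y)$ differ by $o(1)$ in total variation. By the Markov property, shifting the chain by a bounded number of steps changes its law by $o(1)$.

Let $x_l$ be defined from $\xi_l$ as $x$ was from $\xi(y)$. Transfer of (A.7), followed by shifting, gives $x_l-x_0=o_p(r)$ for each fixed $l$.

*Step 3: The averages are stable.* We use the energy argument behind the finitary mean ergodic theorem (see Tao 2008). Let $E_i$ denote expectation given $i$, and put $m_i=E_i\|B_0\|^2\in[0,1]$, defined also for $i=H+1$.

An average of length $2HN$ is the mean of $2H$ consecutive averages of length $N$. By Step 2,

$$m_i-m_{i+1}=\frac1{8H^2}\sum_{0\le g,h<2H}E_i\|B_{gN}-B_{hN}\|^2+o(1)\ge\frac1{4H}\sum_{h<H}E_i\|B_0-B_{hN}\|^2+o(1).$$

Put $\bar B_l=H^{-1}\sum_{h<H}B_{l+hN}$. Convexity gives $E_i\|B_0-\bar B_0\|^2\le4(m_i-m_{i+1})+o(1)$. Also $\|\bar B_l-\bar B_0\|\le2/H$ for $l\le N$. Shifting once more and summing over $i$, we find that

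$$\delta_i:=\max_{l\le N}E_i\|B_l-B_0\|^2\quad\text{satisfies}\quad\frac1H\sum_{i=1}^H\delta_i\le\frac{36}H+o(1). \tag{A.8}$$

By the resolvent identity, the map $B\mapsto B(B+\gamma I)^{-1}$ is Lipschitz with constant $1/\gamma$ on nonnegative definite matrices. Moreover, $\|\Pi_0\|\le1/\gamma$, and the eigenvalues of $(I-\Pi_0)B_0(I-\Pi_0)$ are at most $\gamma/4$. Step 2 now gives

$$\begin{aligned}E_i\langle u(y),(I-\Pi_0)x_0\rangle^2&=\frac1N\sum_{l<N}E_i\langle u(y_l),(I-\Pi_l)x_l\rangle^2+o(r^2)\\&\le2E_i\,x_0^{\mathsf T}(I-\Pi_0)B_0(I-\Pi_0)x_0+2r^2\delta_i/\gamma^2+o(r^2)\\&\le r^2\{\gamma/2+2\delta_i/\gamma^2+o(1)\}.\end{aligned}\tag{A.9}$$

*Step 4: The correction is accurate.* The matrix $B_0$ is determined by the chain before time $N$. By the Markov property,

$$E_i\|B_N-E_i(B_N\mid k,y_N)\|^2\le E_i\|B_N-B_0\|^2\le\delta_i.$$

Shifting gives $E_i\|B_0-E_i(B_0\mid k,y)\|^2\le\delta_i+o(1)$.

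Let $B$ be $B_0$ of the first chain, and let $B^*$ be $B_1$ of the second. Compare them through $E_i(B_0\mid k,y)$ and $B_0$ of the second chain. This gives $E_i\|B-B^*\|^2\le9\delta_i+o(1)$. Since $\|B-B^*\|^2\le2$, (A.8) and transfer yield

$$E\|\Pi-\Pi^*\|^2\le\frac C{\gamma^2H}+o(1),\qquad E\|\Pi-\Pi'\|^2\le\frac C{\gamma^2\sqrt H}+o(1). \tag{A.10}$$

With probability $1-o(1)$, (6) can be written as

$$\tilde\mu-\mu=-(I-\Pi)x_0+\tfrac12(\Pi^*-\Pi)x_0+\tfrac12V,\qquad V=\Pi(U-\mu)+\Pi^*(U^*-\mu).$$

Suppose first that $y^*$ is replaced by $y'$. Lemma 3, applied to each row of $\Pi$, and (A.10) give $E\|V\|^2/r^2\le CH^{-1/6}+o(1)$. By transfer, the actual $V$ satisfies

$$E\min(1,\|V\|^2/r^2)\le CH^{-1/12}+o(1).$$

The other two terms are controlled by (A.8)–(A.10). ∎

### Proof of Corollary 2

With probability tending to 1, $d(y)\le2r_n$ and $\|a(y)-\mu\|\le r_n$. Work on this event, with $n$ large.

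If $\hat r<r_n$, then $d(y)\le r_n/\log H$, and the error of $\hat D$ is at most $4r_n^2/\log H$.

Otherwise $\hat r$ is one of the $O(\log\log H)$ powers of 2 in $[r_n,4r_n\log H]$. Theorem 2 applies to each of these deterministic radii $r$. By Markov's inequality, $|\langle u(y),\tilde\mu-\mu\rangle|\le H^{-1/48}r$ for all of them, except with limiting probability $O(H^{-1/24}\log\log H)$. Truncation does not increase the error. So the error of $\hat D$ is at most $16r_n^2H^{-1/48}\log H$. ∎

### Proof of Theorem 3

(a) Let $\mu=\theta s$ with $s\in\{-1,1\}^n$, and let $E_0$ refer to the uniform prior on $s$. Put $t_i=\tanh(\theta y_i)=E_0(s_i\mid y)$ and $q=E_0(1-t_i^2)$. The marginal density of $y_i$ is proportional to $e^{-z^2/2}\cosh(\theta z)$. Hence, as $\theta\to\infty$,

$$q\to0,\qquad\frac{E_0(1-t_i^2)^2}q\to\frac{\int\operatorname{sech}^3}{\int\operatorname{sech}}=\frac12.$$

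Fix a large $\kappa$. Take $M=\lceil e^\kappa/\sqrt\kappa\rceil$ blocks, each with $n_0=\lfloor\kappa/q\rfloor$ coordinates. Define

$$h_i=(1-t_i^2)\prod_{j\ne i}t_j,\qquad\hat\mu_1=\theta(t+h),\qquad\hat\mu_2=\theta(t-h),$$

where the product is over the block containing $i$. Then $\ell_2-\ell_1=4\theta^2\langle h,s-t\rangle$.

Let $\Theta_1$ and $\Theta_2$ consist of the means for which $\prod s_i$ equals $J=1$ and $J=-1$, respectively, in every block. The procedures are equivariant under an even number of sign changes in each block. So the law of $(\ell_1,\ell_2)$ is constant on each $\Theta_\alpha$, and we may compute it under the uniform prior on that set. Under this prior the blocks are independent, each with density $1+J\prod s_i\le2$ with respect to the uniform prior on signs.

The contribution of one block to $\langle h,s-t\rangle$ has mean $Jw$ and second moment at most $2w$, where

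$$w=n_0E_0h_1^2\to\kappa e^{-\kappa}/2.$$

By Chebyshev's inequality, $J(\ell_2-\ell_1)\ge2\theta^2Mw$ except with probability $8/(Mw)$. For large $\kappa$, and then all large $\theta$, we have $Mw\ge16/\eta$. Also $E\ell_\alpha\le8M\kappa\theta^2$, so $\ell_\alpha\le16M\kappa\theta^2/\eta$ except with probability $\eta/2$. Thus the required ordering holds with $c=\eta/(16M\kappa)$ whenever $\theta^2\ge\lambda$.

The likelihood ratio of the data in one block is $1+J\prod t_i$. So the $\chi^2$ divergence of either mixture from the law of $y$ under $E_0$ is $\{1+(1-q)^{n_0}\}^M-1$. Its limit is at most $\exp(Me^{-\kappa})-1$, which tends to 0 as $\kappa\to\infty$. Choose $\kappa$, depending only on $\eta$, so that the two mixtures are within $2\eta$ in total variation for all large $\theta$. Every rule then has average error at least $1/2-\eta$.

(b) Let $\theta$ solve $n\Phi(-\theta)=1$, and put $r_n=2\theta$ and $\Theta_n=\{-\theta,\theta\}^n$. Let $\hat\mu_1=\theta\operatorname{sign}(y)$. Let $\hat\mu_2$ be the same vector with the sign reversed at the coordinate minimizing $|y_i|$. The expected number of wrong signs in $\hat\mu_1$ is 1, so $E\max(\ell_1,\ell_2)\le2r_n^2$. Also $\ell_2-\ell_1=\pm r_n^2$.

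The probability that $\min_i|y_i|\le1/\theta$ tends to $1-\exp(e^{-1}-e)>0.9$. On this event, under the uniform prior, each sign of $\ell_2-\ell_1$ has posterior probability at least $1/(1+e^2)>0.119$. The product of these bounds exceeds $0.1$. ∎

### Proof of Theorem 4

It suffices to treat one pair satisfying (1). Constants may now also depend on $\tau$.

Lemma 2 holds with the same proof. By (7), either likelihood ratio between the actual and ideal laws of $(I,z^*)$ has second moment at most $\exp(\tau\varepsilon\|a-\mu\|^2)$. So transfer is available. Steps 1–3 of the proof of Theorem 1 therefore hold with $p=q=2$, for some $\bar\eta$ that tends to 0 as $n\to\infty$ with $K$ fixed. The settled case is also unchanged. It remains to replace Step 4.

Work under $Q_j$, conditionally on $k$. Write $w=w_j$, $\varepsilon=\varepsilon_j$, and $\mu g=\int g\mu\,d\nu$. Define

$$V(g)=\varepsilon^{-1}\sum_{i\in I}g(X_i)-n\mu g,\qquad\bar w=E(w'\mid I,y).$$

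On $W_j$ we have $T_1\ge1/b+V(w')$.

*The difference $V(w')-V(\bar w)$.* Given $I$ and $(X_i)_{i\notin I}$, the statistics $w$ and $w'$ are iid with mean $\bar w$. Hence $E\|w'-\bar w\|^2=\Delta_j/2$.

Given $(I,y',F')$, the $X_i$ with $i\in I$ are iid from $\mu$. So the conditional second moment of $V(w'-\bar w)$ is at most $\tau\Xi\|w'-\bar w\|^2/\varepsilon$, where

$$\Xi=\frac{|I|+(|I|-n\varepsilon)^2}{n\varepsilon}.$$

The variable $\Xi$ has mean at most 2 and is independent of $E_j$. Split according to whether $\Xi\le\delta^{-1/2}$, average over $k$, and use (A.5) and (A.6). This gives

$$\sum_jQ_j\{E_j,\ T_1<1/(2b)+V(\bar w)\}\le C\sqrt\delta.$$

By transfer, the corresponding event has probability at most $C\delta^{1/4}$ for each of the $N$ actual resamples.

*The average of $V(\bar w)$.* This quantity depends on a resample only through $I$, so its law is the same for actual and ideal resamples. Under $Q_j$, the set $I$ and the removed observations are independent of $(y',F')$. Thus

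$$EV(\bar w)^2\le EV(w')^2\le\tau E\|w\|^2/\varepsilon\le\tau Q_j(E_j).$$

Let $E(w\mid y)=\sum_Aw_A$ be the Hoeffding decomposition over subsets $A$ of $\{1,\dots,n\}$. Then $\bar w=\sum_{A\cap I=\emptyset}w_A$, and

$$E\{V(\bar w)\mid y\}=\sum_A\rho^{|A|}\Big[\sum_{i\notin A}\{w_A(X_i)-\mu w_A\}-|A|\,\mu w_A\Big].$$

The term $w_A(X_i)-\mu w_A$ lies in the Hoeffding component indexed by $A\cup\{i\}$, and that component receives $|A|+1$ such terms. By orthogonality, the Cauchy–Schwarz inequality, and $|A|\le n$, the second moment of the last display is at most

$$2\tau\sum_A(2|A|+1)\rho^{2|A|}E\|w_A\|^2\le2\tau\{E\|w\|^2+\Delta_j/\varepsilon\}.$$

The last inequality uses $\sum_A(1-\rho^{|A|})E\|w_A\|^2\le\Delta_j/2$, as in (A.1).

The $N$ sets $I_l$ are conditionally independent. Hence, by (A.6), the second moments of the averages of $V(\bar w)$ over these sets, summed over $j$ and averaged over $k$, total at most $C(\delta+1/N)$. Chebyshev's inequality now gives

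$$P\{T\le0\}\le\bar\eta+C(N\delta^{1/4}+\delta+1/N).$$

Let $n\to\infty$ and then $K\to\infty$. ∎
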